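# Information Sampling With Endogenous Popularity: When Markets Settle and When Fads Recur

Claude

*Autonomous unpublished manuscript*

## Abstract

When people sample what is popular, and popularity records what people have sampled, evaluations and popularity form a feedback loop. Earlier work showed that the effect of a fixed level of popularity on evaluations depends on how the two interact in the sampling rule. We show that the same interaction decides whether the loop is certain to come to rest. We study a continuum of learners with bounded payoffs, a constant learning weight, and a Luce choice rule. If log attractiveness has no interaction term, the market approaches its set of equilibria from every initial state, for any number of alternatives and any strength of conformity. If there is an interaction of either sign, however small, one can construct a market with that interaction whose equilibrium is unique and whose popularity oscillates forever from generic initial states. The construction chooses the payoffs, an outside option, the map from market share to popularity, a low frequency of choice and, for negative interactions, the main effect of evaluations. Fads can therefore recur among identical conformists who face unchanging qualities. We also obtain an exact threshold for the polarization of two identical groups that signal their identities and choose infrequently.

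*Keywords:* Information sampling; Hot stove effect; Popularity; Fads; Convergence; Polarization

## 1. Introduction

Why do some alternatives reach a stable level of popularity while others keep coming into and going out of favor? One family of answers locates the cause in a desire to be different or in a changing world. Consumers may drop a design once it no longer distinguishes them (Pesendorfer, 1995), or they may be tracking a state that moves (Huang, 2022). A second family locates it in what people copy, such as the preferences of others (Acerbi, Ghirlanda, & Enquist, 2012) or their success stories (Strang & Macy, 2001). We ask what happens when none of these forces is present and other people affect only what an individual samples.

The sampling approach builds on the hot stove effect. People seldom return to alternatives they underrate, so their underestimates last longer than their overestimates (Denrell, 2005; Denrell & March, 2001). Le Mens, Denrell, Kovács, and Karaman (2019) showed that popularity can weaken or strengthen this bias. It raises evaluations when it mainly brings back people who dislike an alternative, and it can lower them when it mainly brings back people who like it.

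That analysis holds popularity fixed. But the popularity of a hotel is produced by the guests whose evaluations it influences. Studies of such feedback have found that it can synchronize beliefs and sustain collective illusions (Denrell & Le Mens, 2017), and that it can offset the hot stove effect (Toyokawa & Gaissmaier, 2022). They leave open which sampling rules guarantee that a population reaches a steady state. Without such a guarantee, a comparison of steady states need not describe anything the population does.

General results on learning do not answer this question. Convergence theorems for potential games, such as those of Hofbauer and Sandholm (2002), concern agents who know their payoff functions and make vanishing adjustments. For populations of bandit learners, Wang and Jia (2021) proved convergence under a contraction condition that makes the equilibrium unique. In the sampling model, individual estimates never stop fluctuating, equilibria can be multiple, and the state includes a whole distribution of opinions. Satpathy (2026) has found cycles in learning from experience, but in that setting choices alter the payoffs that are later observed. In ours, payoff distributions never change.

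In this paper, we characterize the interactions for which settling is guaranteed. The guarantee holds when the interaction is zero and fails for every other interaction. Positive interactions allow booms that undermine the evaluations on which they rest. Negative interactions allow waves of recovery from rare bad experiences. We then apply the results to the logistic rule and to identity signaling.

## 2. Model

We place the learner of Le Mens et al. (2019) in a continuum population and let the population's choices determine popularity.

*Payoffs of the alternatives.* There are $K$ alternatives. The payoffs of Alternative $k$ are independent copies of a random variable $X_k$ with mean $\mu_k$. Payoffs and initial estimates lie in a compact interval $I_k$, which may be a single point.

*Quality estimates.* An individual holds estimates $q=(q_1,\dots,q_K)$. When she samples Alternative $k$, she replaces $q_k$ by
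$$(1-b)q_k+bX_k,\qquad 0<b<1, \tag{1}$$
and leaves her other estimates unchanged.

*Sampling rule.* In each period she has an occasion to choose with probability $\lambda\in(0,1]$. She then samples Alternative $k$ with probability
$$p_k=\frac{\alpha_k(q_k,\pi_k)}{\sum_l\alpha_l(q_l,\pi_l)}. \tag{2}$$
Here $\pi_k$ is popularity. The attractiveness $\alpha_k$ is positive, smooth, and nondecreasing in both arguments on an open rectangle that contains the relevant values.

*Popularity.* Let $m_t$ be the distribution of estimates in period $t$, and let $y_{k,t}=\int p_k\,dm_t$ be the current market share. The market keeps a discounted record of shares, from which popularity is computed:
$$x_{t+1}=(1-\gamma)x_t+\gamma y_t,\qquad \pi_{k,t}=h_k(x_{k,t}). \tag{3}$$
We assume that $0<\gamma<1$ and that each *index* $h_k$ is nondecreasing and continuously differentiable. A count of recent ratings and a platform's visibility score are examples.

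These ingredients define a *market*. Its state is $(m_t,x_t)$, with $x_t$ in the probability simplex. An *equilibrium* is a state that reproduces itself.

A market **settles** if, from every initial state, the distance to the set of equilibria tends to zero. If there are finitely many equilibria, the state then converges to one of them. A market **oscillates** if it has exactly one equilibrium and yet, for some $\varepsilon>0$,
$$\limsup_t x_{1,t}-\liminf_t x_{1,t}\ge\varepsilon$$
from generic initial states.¹

Our examples of oscillation are *outside-option markets*. These have $K=2$, and Alternative 2 has a known payoff, a constant index, and hence a constant attractiveness $\Omega$. In such markets we drop the subscript 1 and write
$$p(q,\pi)=\frac{\alpha(q,\pi)}{\Omega+\alpha(q,\pi)}.$$
This is the form that Le Mens et al. fitted to hotel stays.

### 2.1. Theoretical predictions

The *interaction* of a function $\alpha$ is $\partial^2\log\alpha/\partial q\,\partial\pi$. A market is *built on* $\alpha$ if $\alpha_k(q,\pi)=u_k(q)\alpha(q,\pi)$ for positive, smooth, nondecreasing functions $u_k$. These factors change the main effect of evaluations and leave the interaction as it is. Our main result is the following.

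**Theorem 1** Fix $b$, $\gamma$, and an attractiveness function $\alpha$. The following statements are equivalent:

(i) The interaction of $\alpha$ is identically zero.

(ii) Every market built on $\alpha$ settles.

(iii) No market built on $\alpha$ oscillates.

*Proof* See Section S1.6 of the Supporting Information, which contains all the proofs.

The theorem combines three results, one for each sign of the interaction. To state them, we first describe the population when popularity is frozen. Let $g_k$ be the law of $b\sum_{j\ge0}(1-b)^jX_{k,j}$, where the $X_{k,j}$ are independent payoffs. This is the long-run distribution of the estimate of someone who samples Alternative $k$ in every period.

**Lemma 1** Hold $x$ fixed and regard $\alpha_k$ as a function of $q_k$. Put $\bar\alpha_k=(\int\alpha_k^{-1}dg_k)^{-1}$ and $\tilde g_k=\bar\alpha_k\alpha_k^{-1}g_k$. The unique stationary distribution and its market shares are
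$$m_x=\sum_k\bar y_k(x)\;g_k\otimes\bigotimes_{l\ne k}\tilde g_l,\qquad \bar y_k(x)=\frac{\bar\alpha_k}{\sum_l\bar\alpha_l}. \tag{4}$$

*Proof* See Section S1.1.

Formulas of this kind are standard in the sampling literature (Denrell, 2005; Denrell & Le Mens, 2007; Le Mens et al., 2019). The equilibria are the states $(m_x,x)$ with $x=\bar y(x)$. The next theorem shows that, without an interaction, the population approaches them.

**Theorem 2**

(i) If $\alpha_k(q,\pi)=u_k(q)w_k(\pi)$ for every $k$, the market settles.

(ii) The same holds for finitely many groups, each with its own record $x^i$, payoffs, $b$, and $\lambda$, and with a common $\gamma$, if attractiveness in group $i$ is
$$u^i_k(q_k)\exp\big(\partial\Phi/\partial x^i_k\big).$$
Here $\Phi$ is any convex, continuously differentiable function on the Euclidean space containing the records.

*Proof* See Section S1.2.

The theorem does not require slow learning, weak conformity, or a unique equilibrium. Under (i), Lemma 1 shows that equilibrium shares and mean evaluations satisfy
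$$x_k=\frac{\bar u_k\,w_k(h_k(x_k))}{\sum_l\bar u_l\,w_l(h_l(x_l))},\qquad E[q_k]=\mu_k-(1-x_k)\Delta_k. \tag{5}$$
The constants $\bar u_k=(\int u_k^{-1}dg_k)^{-1}$ and $\Delta_k=\mu_k-\int q\,d\tilde g_k\ge0$ do not depend on popularity. In the long run, the population thus behaves like the informed conformists of Brock and Durlauf (2001), with utilities that are adjusted for risk (compare Denrell, 2007). Each alternative is underrated in proportion to the share of the market it lacks.

We turn next to positive interactions. In an outside-option market,
$$\frac{\partial^2\log p}{\partial q\,\partial\pi}=(1-p)\left[\frac{\partial^2\log\alpha}{\partial q\,\partial\pi}-p\,\frac{\partial\log\alpha}{\partial q}\frac{\partial\log\alpha}{\partial\pi}\right]. \tag{6}$$
This is positive on any compact set where the interaction is positive, provided $\Omega$ is large.²

**Theorem 3** Consider an outside-option market in which (6) is positive at $(\mu,\pi)$ for all $\pi\in[\pi_-,\pi_+]$, where $\pi_-<\pi_+$. Let payoffs be $\mu+\sigma Z$, where $Z$ is bounded with mean 0 and variance 1, and let $I$ be the smallest closed interval containing them. For every sufficiently small $\sigma>0$, there is an index with range $[\pi_-,\pi_+]$ such that the following holds for all sufficiently small $\lambda$. The equilibrium is unique and, from generic initial states:

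(i) There are infinitely many *booms* (runs of periods with $\pi_t=\pi_+$) and infinitely many *busts* (runs with $\pi_t=\pi_-$). The market oscillates.

(ii) After some time, the mean evaluation at the end of every bust exceeds that at the end of every boom by at least a fixed positive amount.

*Proof* See Section S1.4.

Informally, a boom mainly increases sampling by people who like the alternative. Their estimates regress toward the mean, and the stock of enthusiasts shrinks until it can no longer support the boom. During the bust, enthusiasts put their opinions to the test less often, and the stock recovers.

The swings in market share need not be small. Up to errors of order $\sigma^2$, they cover the interval from $p(\mu,\pi_-)$ to $p(\mu,\pi_+)$, however small the positive value of (6) is. The accompanying swings in the mean evaluation are of order $\sigma^2$.

Negative interactions might appear safe. Popularity then raises long-run evaluations, and evaluations raise popularity, so both steady-state effects are reinforcing. The next theorem shows that this is not enough.

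**Theorem 4** Suppose the interaction of $\alpha$ is negative at some point. Then there is an outside-option market built on $\alpha$, with two possible payoffs for the uncertain alternative, that oscillates for all sufficiently small $\lambda$.

*Proof* See Section S1.5.

In this market, a rare bad experience is followed by a long recovery through good ones. Popularity speeds up the early part of the recovery more than the late part. A temporary rise in popularity therefore bunches people together, and they return to frequent use at about the same time. Their return changes popularity again. The freedom to choose the main effect $u$ cannot be dropped from this theorem.³

## 3. Application to recurring fads

Theorem 3 uses an index tailored to the sampling rule. For a given market, one can check for fads by comparing two multipliers.

Consider an equilibrium $(m^*,x^*)$ of an outside-option market, and let $\eta(q)=\partial_\pi\log p(q,h(x^*))$. By Lemma 1, $m^*=x^*g/p$. The derivative of the market share with respect to the record is
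$$M_{\rm short}=h'(x^*)\,x^*\!\int\eta\,dg$$
before evaluations adjust, and
$$M_{\rm long}=h'(x^*)\,x^*\!\int\eta\,dm^*$$
after they have adjusted.

**Proposition 1** If an outside-option market has a unique equilibrium and $M_{\rm short}>1$, it oscillates for all sufficiently small $\lambda$.

*Proof* See Section S1.3.

Uniqueness implies $M_{\rm long}\le1$. Since $m^*$ gives more weight to low estimates than $g$ does, the condition can hold only if $\eta$ increases somewhere. Popularity must then have a larger proportional effect on some people with high estimates than on some with lower ones. This is why Theorem 4 needs a different mechanism.

### 3.1. Numerical illustration

Let popularity be the record itself, $h(x)=x$. Take $\Omega=50$ and the logistic specification
$$\alpha(q,\pi)=\exp(a_1q+a_2\pi+a_3q\pi),\qquad a_3=40.$$
The payoff is 1 with probability 0.8 and 0 otherwise. As $a_1,a_2\to0$ and $b\to1$, the equilibrium condition $x/\bar y(x)=1$ becomes
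$$x\,(11+40e^{-40x})=1.$$
The left side has derivative at least $11-40e^{-2}>0$. There is thus one solution, $x^*\approx0.079$. At this point,
$$M_{\rm long}=1600\,x^{*2}e^{-40x^*}\approx0.43,\qquad M_{\rm short}=32x^*\frac{50e^{-40x^*}}{1+50e^{-40x^*}}\approx1.7.$$

The function $x/\bar y(x)$ and its derivative converge uniformly in this limit. Uniqueness and $M_{\rm short}>1$ therefore persist for small $a_1,a_2>0$ and for $b$ close to 1. An analysis of steady states would find one equilibrium with moderate feedback. Yet when choices are infrequent, this market generically never reaches it. With $a_3=0$, the market settles for all $a_1,a_2\ge0$.

## 4. Implications for the emergence of polarization

Le Mens et al. (2019) showed that two groups acquire opposed attitudes if they already differ in what is popular and avoid each other's choices. Our results explain when the difference in popularity arises by itself.

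Consider two identical groups, A and B, and two alternatives with the same nondegenerate payoff distribution. Following their specification, let attractiveness in Group A be
$$\exp\big(sq_k+J(x^A_k-x^B_k)\big),\qquad s,J>0,$$
and interchange the superscripts for Group B. This is Theorem 2(ii) with $\Phi=\frac J2\sum_k(x_k^A-x_k^B)^2$. Let $\Delta>0$ be the common value of $\Delta_k$ in (5).

**Proposition 2** From every initial state, $x^A_{1,t}-x^B_{1,t}$ converges to a solution $d$ of $d=\tanh(Jd)$. The mean evaluation of Alternative 1 minus that of Alternative 2 converges to $d\Delta$ in Group A and to $-d\Delta$ in Group B. Moreover:

(i) If $J\le1$, then $d=0$.

(ii) If $J>1$ and $\lambda$ is sufficiently small, then $d\ne0$ from generic initial states.

*Proof* See Section S1.3.

The threshold depends only on the strength of identity signaling. The payoffs and the learning parameters determine how far attitudes diverge once it is crossed.

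## 5. Discussion and conclusion

We have shown that the absence of an interaction is exactly the condition on the interaction that guarantees settling. For the commonly used logistic rule without an interaction term, this justifies the study of steady states even when the learners generate popularity themselves. Once there is an interaction, even a unique steady state may fail to describe the market.

The results also extend the sampling approach to fads. The individuals in our model never tire of an alternative, and those in our oscillating markets have no wish to be different. They draw no inference from popularity, and the payoffs they face are stationary. Repeated rises and falls in popularity are therefore not by themselves evidence of satiation, status seeking, or changing quality.

The analysis has limits. It assumes a continuum of individuals, bounded payoffs, and a constant learning weight. We prove perpetual oscillation but not periodicity. Theorems 3 and 4 construct markets and do not say how common such markets are. In particular, Theorem 4 modifies the main effect of evaluations, so it does not imply that the logistic rule fitted to the hotel data, for which $a_3<0$, can oscillate. That question remains open.

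## Notes

1. Distributions carry the topology of weak convergence, so the state space is compact and metrizable. A property holds from *generic* initial states if the exceptions form a meagre set, that is, a countable union of nowhere dense sets. The remaining states are dense by Baire's theorem.
2. It is positive for every $\Omega$ under the strong complementarity condition $\partial_q\partial_\pi(1/\alpha)\le0$ of Le Mens et al., if both first derivatives of $\alpha$ are positive. Indeed, with $f=1/p=1+\Omega/\alpha$, expression (6) equals $(f_qf_\pi-ff_{q\pi})/f^2$.
3. The function $\alpha=e^{q+\pi}/(1+e^{q+\pi})$ has a negative interaction. In an outside-option market it gives $(1+\Omega)p=e^{q+\pi}/(\Omega'+e^{q+\pi})$, with $\Omega'=\Omega/(1+\Omega)$. After finitely many periods, $(1+\Omega)x_t\le1$. From then on, rescaling $x$ and $\lambda$ gives a market without interaction, which settles by Theorem 2.

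## Supporting Information

## Appendix S1. Proofs

Write $\beta=1-b$ and $G=\bigotimes_kg_k$. For a measure $\nu$, the expression $\nu f$ denotes an integral, and $f\nu$ is the measure with density $f$ relative to $\nu$. Let $P_k$ be the Markov kernel of (1). Then $m_{t+1}=m_tT_{x_t}$, where
$$T_xf=(1-\lambda)f+\lambda\sum_kp_k\,P_kf.$$
We use the $\ell^1$ distance between vectors of estimates. For a signed measure of total mass zero, put $\|\nu\|=\sup\{\nu f:\operatorname{Lip}f\le1\}$. This norm metrizes weak convergence of probability measures.

### S1.1. Forgetting and stationarity

The first lemma is a time-varying version of the ergodicity of distance-diminishing models (Norman, 1972). Its proof uses a truncated distance, as in Hairer, Mattingly, and Scheutzow (2011).

**Lemma S1** There are $C<\infty$ and $\varrho<1$ such that, for every sequence of records,
$$\operatorname{Lip}(T_{x_1}\cdots T_{x_t}f)\le C\varrho^t\operatorname{Lip}f.$$
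Consequently, $\|\nu T_{x_1}\cdots T_{x_t}\|\le C\varrho^t\|\nu\|$.

*Proof* Couple two individuals whose estimates are at distance $d$. Give them the same occasions to choose and the same payoffs, and couple their choices maximally. They choose differently with probability at most $C_1d$. For each $k$, both sample $k$ with probability at least some $c>0$, and this multiplies their difference in coordinate $k$ by $\beta$.

Take $M>2C_1/(bc)$ and put $\tilde d=\min(1,Md)$. If $Md\le1$, the expected next value of $\tilde d$ is at most
$$M(1-bc)d+C_1d\le(1-bc/2)\tilde d.$$
Otherwise it is at most $1=\tilde d$. Thus $\tilde d$ is a supermartingale.

Choose $n$ so that $M\beta^n$ times the diameter of the set of estimates is at most $1/2$. With probability at least $c^{nK}$, the two individuals jointly sample every alternative $n$ times in the next $nK$ periods, after which $\tilde d\le1/2$. In both cases, therefore, $nK$ periods multiply the expectation of $\tilde d$ by at most $\max(1-bc/2,\,1-c^{nK}/2)<1$. The claim follows because $d$ and $\tilde d$ are within constant factors of each other. ∎

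*Proof of Lemma 1* The $k$th term of $m_x$ is a constant, independent of $k$, times $\alpha_kG/\prod_l\alpha_l$. It therefore equals $p_km_x$, and its mass is $\bar y_k$. It is invariant under $P_k$ because $g_k$ is. Hence $m_xT_x=m_x$. Uniqueness follows from Lemma S1. ∎

Along any orbit,
$$m_{t+1}-m_{x_{t+1}}=(m_t-m_{x_t})T_{x_t}+m_{x_t}-m_{x_{t+1}}.$$
Lemma S1 gives, for a new constant $C$,
$$\|m_t-m_{x_t}\|\le C\varrho^t+C\sum_{j<t}\varrho^{t-1-j}\|m_{x_{j+1}}-m_{x_j}\|. \tag{S1}$$

### S1.2. Proof of Theorem 2

Relative entropy is a known source of Lyapunov functions for mean-field systems (Budhiraja, Dupuis, Fischer, & Ramanan, 2015), and our alternating steps resemble those of Csiszár and Tusnády (1984). We apply these ideas to the joint law of a choice and the estimates that follow it.

Part (i) is a case of (ii). Take $\Phi(x)=\sum_k\int_0^{x_k}\log w_k(h_k(r))\,dr$, with $h_k$ extended by constants outside $[0,1]$. We write the argument for one group. With several groups, $E_t$ below is summed over groups and inner products run over all pairs $(i,k)$. Put $\theta_t=\nabla\Phi(x_t)$.

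*Step 1: An auxiliary population.* The distribution $m_t$ may have infinite entropy relative to $G$. We therefore define $\tilde m_0=G$ and $\tilde m_{t+1}=\tilde m_tT_{x_t}$, using the records of the actual market. By Lemma S1, its shares satisfy $|\tilde y_t-y_t|\le C\varrho^t$.

*Step 2: An entropy inequality.* For a probability measure $\nu$ and a finite positive measure $\rho$, let $\mathrm{KL}(\nu|\rho)=\int\log(d\nu/d\rho)\,d\nu$. This is at least minus the logarithm of the mass of $\rho$. It does not increase when one Markov kernel is applied to both measures.

On pairs $(k,q)$, define
$$\rho_\theta(k,dq)=\frac{e^{\theta_k}\,G(dq)}{\prod_{l\ne k}u_l(q_l)},$$
and let $\bar\rho_\theta$ be its $q$-marginal. Put $E_t=\mathrm{KL}(\tilde m_t|\bar\rho_{\theta_t})$. Then $E_0$ is finite and the sequence $E_t$ is bounded below.

Split a period into two operations. First, everyone draws an intended alternative $k$ from (2). This takes $\bar\rho_{\theta_t}$ to $\rho_{\theta_t}$. Second, she samples it with probability $\lambda$. This preserves $\rho_{\theta_t}$ because, given $k$, the coordinate $q_k$ has law $g_k$ and is independent of the others.

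Let $\nu_t$ be the resulting joint law of the intended alternative and the new estimates in the auxiliary population. Then $\mathrm{KL}(\nu_t|\rho_{\theta_t})\le E_t$. The marginals of $\nu_t$ are $\tilde y_t$ and $\tilde m_{t+1}$, so
$$\begin{aligned}E_{t+1}&\le\mathrm{KL}(\nu_t|\rho_{\theta_{t+1}})=\mathrm{KL}(\nu_t|\rho_{\theta_t})-\tilde y_t\cdot(\theta_{t+1}-\theta_t)\\&\le E_t-y_t\cdot(\theta_{t+1}-\theta_t)+C'\varrho^t.\end{aligned}\tag{S2}$$

*Step 3: Closing the loop.* Define
$$V_t=E_t+x_t\cdot\theta_t-\Phi(x_t),\qquad B_t=\Phi(x_{t+1})-\Phi(x_t)-\theta_t\cdot(x_{t+1}-x_t).$$
By (3), $y_t-x_{t+1}=(\gamma^{-1}-1)(x_{t+1}-x_t)$. Hence (S2) gives
$$V_{t+1}-V_t\le-B_t-(\gamma^{-1}-1)(x_{t+1}-x_t)\cdot(\theta_{t+1}-\theta_t)+C'\varrho^t.$$
Convexity makes both $B_t$ and the inner product nonnegative. Since $V_t$ is bounded below, $\sum_tB_t<\infty$.

Let $(x,x')$ be a limit point of $(x_t,x_{t+1})$. As $B_t\to0$, the point $x'$ minimizes the convex function $z\mapsto\Phi(z)-\nabla\Phi(x)\cdot z$. Thus $\nabla\Phi(x')=\nabla\Phi(x)$. By compactness, $\theta_{t+1}-\theta_t\to0$.

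*Step 4: Conclusion.* Both $m_x$ and $\bar y(x)$ depend on $x$ only through $\theta$, and continuously so. By (S1), $m_t-m_{x_t}\to0$, and hence $y_t-\bar y(x_t)\to0$. Also $\bar y(x_{t+1})-\bar y(x_t)\to0$. Therefore
$$x_{t+1}-\bar y(x_{t+1})=(1-\gamma)\big(x_t-\bar y(x_t)\big)+o(1),$$
which implies $x_t-\bar y(x_t)\to0$. Every limit point of the orbit is thus an equilibrium. ∎

### S1.3. Generic escape, and proofs of Propositions 1 and 2

This section concerns outside-option markets and the market of Section 4. Let $\mathcal S$ be the state space, and let $\mathcal B$ be the Banach space obtained by completing the span of $\mathcal S-\mathcal S$. Because $\mathcal S$ is convex, positive multiples of differences of states are dense in $\mathcal B$.

Let $F$ be the one-period map. It is affine in $m$, and $x\mapsto p_k$ is continuously differentiable as a map into the Lipschitz functions of $q$. Thus $F$ extends to a $C^1$ map near $\mathcal S$. Uniformly on $\mathcal S$,
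$$F'=\begin{pmatrix}F_{mm}&F_{mx}\\F_{xm}&F_{xx}\end{pmatrix}=\begin{pmatrix}1+O(\lambda)&O(\lambda)\\O(1)&1-\gamma+\gamma\,\partial_xy\end{pmatrix}. \tag{S3}$$

In an outside-option market, $\partial_xy$ is a nonnegative number. In the two-group market, it is a nonnegative diagonal matrix times $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, so its eigenvalues are nonnegative. In both cases, $F'$ is invertible throughout $\mathcal S$ when $\lambda$ is small. We assume this from now on.

The following lemma adapts the usual invariant-cone argument to the state space $\mathcal S$.

**Lemma S2** The initial states whose orbits eventually remain in a closed set $U\subset\mathcal S$ form a meagre set in each of these cases:

(a) $U$ is a sufficiently small ball around an equilibrium at which $F'$ has an eigenvalue of modulus greater than 1.

(b) The market is an outside-option market, $U$ is convex and independent of $\lambda$, $\partial_xy>1$ on $U$, and $\lambda$ is sufficiently small.

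If an outside-option market has a unique equilibrium and this conclusion holds for a neighborhood of it, the market oscillates.

*Proof* We first find a splitting $d=d_++d_-$ of $\mathcal B$ with nontrivial first component, equivalent norms, and $r>1$ with the following property. If two states in $U$ differ by $d$, and $|d_+|>|d_-|$, then their images differ by $d'$, where
$$|d'_+|>|d'_-|,\qquad |d'_+|\ge r|d_+|. \tag{S4}$$

In case (a), the derivative at the equilibrium is a finite-rank perturbation of $(\delta m,\delta x)\mapsto(\delta m\,T_x,0)$. That operator has spectral radius below 1 by Lemma S1. The spectrum of such a perturbation outside the unit disc consists of finitely many eigenvalues of finite multiplicity (Kato, 1976). Split $\mathcal B$ along this part of the spectrum. In suitable norms, the derivative expands the first component by at least $r_2$ and the second by at most $r_1$, where $1<r_1<r_2$. Continuity of $F'$ gives (S4) on a small ball.

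In case (b), integrate (S3) along the segment between the two states. For constants $c,C>0$ independent of $\lambda$,
$$|d'_x|\ge(1+2c)|d_x|-C\|d_m\|,\qquad\|d'_m\|\le(1+C\lambda)\|d_m\|+C\lambda|d_x|.$$
Take $|d_+|=|d_x|$ and $|d_-|=(C/c)\|d_m\|$. For small $\lambda$, (S4) holds with $r=1+c$.

Now let $W_n$ be the closed set of states whose orbits lie in $U$ from period $n$ onward. Suppose it has an interior point $\xi$ relative to $\mathcal S$. For any states $\xi',\xi''$ and small $e>0$, both $\xi+e(\xi'-\xi)$ and $\xi+e(\xi''-\xi)$ belong to $W_n$. The difference of their $n$th images must satisfy $|d_+|\le|d_-|$, since otherwise (S4) would make it grow without bound.

Dividing by $e$ and letting $e\to0$ gives the same inequality for $(F^n)'(\xi)(\xi'-\xi'')$. By density and invertibility, it then holds throughout $\mathcal B$, which is impossible. Each $W_n$ is therefore nowhere dense.

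For the last assertion, suppose $\limsup|x_{t+1}-x_t|\le\varepsilon$. The map $x\mapsto m_x$ is Lipschitz. By (S1) and (3), the upper limits of $\|m_t-m_{x_t}\|$ and $|x_t-\bar y(x_t)|$ are $O(\varepsilon)$. For small enough $\varepsilon$, compactness and uniqueness force the orbit to remain in $U$ eventually. A generic orbit thus has $\limsup|x_{t+1}-x_t|>\varepsilon$. ∎

*Proof of Proposition 1* The equilibrium does not depend on $\lambda$, and $\partial_xy=M_{\rm short}$ there. Apply Lemma S2(b) to a small ball around it. ∎

*Proof of Proposition 2* Put $d=x_1^A-x_1^B$. Lemma 1 gives
$$\bar y_1^A=\tfrac12(1+\tanh Jd),\qquad\bar y_1^B=\tfrac12(1-\tanh Jd).$$
Equilibria correspond to solutions of $d=\tanh Jd$. There is one if $J\le1$, and there are three if $J>1$. Theorem 2 gives convergence, and the second formula in (5) gives the evaluations.

Suppose $J>1$. At the equilibrium with $d=0$, define for real $\zeta\ge1$
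$$N(\zeta)=F_{xx}+F_{xm}(\zeta-F_{mm})^{-1}F_{mx}.$$
The inverse exists by Lemma S1. Differentiating $m_xT_x=m_x$ shows that $N(1)=1-\gamma+\gamma\bar y'$. The Jacobian $\bar y'$ has eigenvalues $J$ and 0. Hence $\det(\zeta-N(\zeta))$ equals $\gamma^2(1-J)<0$ at $\zeta=1$, while it is positive for large $\zeta$. It vanishes at some $\zeta>1$, which is then an eigenvalue of $F'$. By Lemma S2(a), generic orbits do not converge to this equilibrium. ∎

### S1.4. Proof of Theorem 3

We show that the market behaves like a relaxation oscillator of the kind studied by FitzHugh (1961). For a mean-field oscillator driven by a different mechanism, see Dai Pra, Fischer, and Regoli (2013).

Put
$$p_0(\pi)=p(\mu,\pi),\qquad \phi(\pi)=\partial_q\log p(\mu,\pi),\qquad c=p_0\phi.$$
By assumption, $\phi'>0$ on $[\pi_-,\pi_+]$. Both first derivatives of $\log p$ are nonnegative on an open rectangle, so neither can vanish where the cross derivative is positive. Thus $c>0$ and $p_0'>0$.

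Let $\bar\phi$ be the average of $\phi(\pi_-)$ and $\phi(\pi_+)$, and put $R=(\phi-\bar\phi)/2$. This function increases from $-R_0$ to $R_0>0$. Fix $\delta>0$ with
$$8\delta\le R_0,\qquad24\,\delta\max|c'|\le\min(cR').$$
Let $\tau=b\sigma^2/(2-b)$, the variance of $g$. Define
$$v=\tau^{-1}\!\int(q-\mu)\,dm,\qquad V=\int(q-\mu)^2dm,\qquad D=v+\bar\phi+R(\pi).$$
All error terms below are uniform in the state and in $\lambda$.

*Step 1: Moments.* From (1),
$$V_{t+1}-V_t=-\lambda b(2-b)p_0(\pi_t)\big[V_t-\tau+O(\sigma^3)\big].$$
Every orbit therefore eventually satisfies $|V-\tau|\le C_0\sigma^3$, for a fixed $C_0$. From then on, expanding $p$ about $\mu$ gives
$$v_{t+1}-v_t=-\lambda b\,p_0(\pi_t)\big[v_t+\phi(\pi_t)+O(\sigma)\big],\qquad v+\phi=D+R. \tag{S5}$$
Take $\sigma$ so small that this error is at most $\delta$. Every orbit eventually remains in the closed convex set $\mathcal S_0$ on which $|V-\tau|\le C_0\sigma^3$ and $|v|\le\max\phi+2\delta$. We work in $\mathcal S_0$.

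Let $\hat y(m,\pi)=\int p(q,\pi)\,dm$. Let $Y(\pi)=(\int p(q,\pi)^{-1}dg)^{-1}$, so that $\bar y=Y\circ h$. Taylor's formula gives
$$\hat y=p_0+\tfrac\tau2p_{qq}+\tau cv+O(\sigma^3),\qquad Y=p_0+\tfrac\tau2p_{qq}-\tau c\phi+O(\sigma^3),$$
where $p_{qq}$ is evaluated at $(\mu,\pi)$. The $\pi$-derivatives of the remainders are also $O(\sigma^3)$.

*Step 2: The index.* Define $\hat x(\pi)=Y(\pi)+\tau c(\pi)R(\pi)$. For small $\sigma$, this function takes values in $(0,1)$ and has positive derivative. Moreover,
$$\hat y-\hat x=\tau cD+O(\sigma^3),\qquad\partial_\pi(\hat y-\hat x)=\tau(c'D+cR')+O(\sigma^3). \tag{S6}$$

Put $x_\pm=\hat x(\pi_\pm)$. Choose a $C^1$ function $\psi$ that equals $x_-$ below $x_-$, equals $x_+$ above $x_+$, increases strictly in between, and is the identity on $[x_-+\sigma^3,\,x_+-\sigma^3]$. Set $h=\hat x^{-1}\circ\psi$.

The equilibrium condition becomes
$$\psi(x)-x=\tau\,(cR)(h(x)).$$
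For $x\ge x_+-\sigma^3$, the left side is at most $\sigma^3$, while the right side is at least a positive multiple of $\sigma^2$. There is no solution there, and symmetrically none with $x\le x_-+\sigma^3$. In between, the condition reads $R(h(x))=0$. The equilibrium is therefore unique.

*Step 3: Fast movements.* For small $\sigma$, (S6) shows that $D_t\ge\delta$ implies $y_t\ge\psi(x_t)+2\sigma^3$. In that case, by (3):

- If $\pi_t<\pi_+$, then $x_{t+1}\ge x_t+\gamma\sigma^3$.
- If $\pi_t=\pi_+$, then $\pi_{t+1}=\pi_+$.

The mirror statements hold when $D_t\le-\delta$.

Take $\lambda$ so small that $v$ changes by at most $\delta$ in $\lceil1/(\gamma\sigma^3)\rceil$ periods. If $D_t\ge2\delta$, popularity reaches $\pi_+$ within that time, because $R$ does not fall on the way and $D$ stays at least $\delta$. Likewise, if $D_t\le-2\delta$, popularity reaches $\pi_-$.

*Step 4: Each boom is followed by a bust.* Let $\pi_{t_0}=\pi_+$, and suppose that $D_t>-2\delta$ for all $t\ge t_0$. Write $R_t=R(\pi_t)$. We show by induction that $R_t\ge R_0-3\delta$.

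If this holds before period $t$, then $D+R\ge3\delta$ in those periods, so $v$ has been decreasing by (S5). If $\pi_t=\pi_+$, there is nothing to prove. Otherwise, let $t'$ be the last earlier period with $\pi_{t'}=\pi_+$. Step 3 gives $D_{t'}<\delta$, and hence
$$R_t-R_0=D_t-D_{t'}-(v_t-v_{t'})>-3\delta.$$
This completes the induction.

It follows that $v$ falls by at least $2\lambda b\delta\min p_0$ in every period, which contradicts its boundedness. So $D_t\le-2\delta$ at some time, and a bust follows. By symmetry, each bust is followed by a boom. Thus (i) holds for every orbit that has $|D_t|\ge2\delta$ at some time after it has entered $\mathcal S_0$ for good.

For such an orbit, $D<\delta$ in the last period of a boom and $D>-\delta$ in the last period of a bust. The mean evaluation $\mu+\tau v$ is therefore higher at the end of a bust by more than $2\tau(R_0-\delta)$. This gives (ii).

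*Step 5: The other orbits are exceptional.* Suppose $|D_t|<2\delta$ for all large $t$. With $z_t=v_t+\bar\phi$, (S5) becomes
$$z_{t+1}-z_t=\lambda b\,p_0(\pi_t)(z_t+e_t),\qquad|e_t|\le5\delta.$$
If $|z_t|$ ever exceeded $5\delta$, it would grow without bound. So the orbit eventually remains in
$$U=\{(m,x)\in\mathcal S_0:\ |v+\bar\phi|\le5\delta,\ |R(h(x))|\le7\delta\}.$$
This set is closed, convex, and independent of $\lambda$. For small $\sigma$, we have $h=\hat x^{-1}$ near its records, and $|D|\le12\delta$ on it. By (S6) and the choice of $\delta$, $\partial_\pi\hat y>\hat x'$ on $U$. Hence $\partial_xy>1$ there, and Lemma S2(b) completes the proof. ∎

### S1.5. Proof of Theorem 4

We first give a criterion for instability and then construct a market that meets it. Delayed recovery is also a source of oscillation in populations of neurons (Pakdaman, Perthame, & Salort, 2010).

Consider an outside-option market at a fixed popularity $\pi^*$. Write $P=P_1$, $p(q)=p(q,\pi^*)$, and $\eta=\partial_\pi\log p$. With $Y$ as in Section S1.4, put $x^*=Y(\pi^*)$ and $m^*=x^*g/p$. For $\operatorname{Re}z>0$, define
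$$\omega=\frac p{p+z},\qquad S(q)=\sum_{j\ge0}E_q\big[\omega(Q_0)\cdots\omega(Q_j)\big],$$
where $(Q_j)$ is the chain with kernel $P$. Since $\sup|\omega|<1$, the function $S$ is the unique bounded solution of $S=\omega(1+PS)$. Set
$$H(z)=\int\eta\,(1-\omega)(1+PS)\,dg,\qquad H_0=\int\eta\,dm^*.$$

Consider any pair $(H,H_0)$ consisting of an analytic function on the right half-plane and a real number. Call it *unstable* if $H-\ell$ has an isolated zero for some real $\ell>H_0$.

**Lemma S3** If the pair of a market is unstable, there is an index for which the market oscillates for all sufficiently small $\lambda$.

*Proof* We have $Y'(\pi^*)=x^*H_0$ and $\ell>H_0\ge0$. Put $\kappa=1/(\ell x^*)$ and
$$h(x)=\pi^*+e\tanh\big(\kappa(x-x^*)/e\big).$$
Since $\kappa Y'(\pi^*)<1$, the map $Y\circ h$ is a contraction for small $e>0$. The unique equilibrium is then $(m^*,x^*)$.

Let $\mathcal Lf=p\,(Pf-f)$, so that $T_{x^*}=1+\lambda\mathcal L$. With $\nu=\delta m+\kappa\,\delta x\,\eta m^*$, the derivative at the equilibrium is
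$$(\delta m,\delta x)\mapsto\big(\delta m+\lambda\,\nu\mathcal L,\ (1-\gamma)\delta x+\gamma\,\nu p\big).$$

Take $\delta x=1$ and $\operatorname{Re}z>0$. Since $|1+z|>1$, Lemma S1 applied with $\lambda=1$ shows that $z-\mathcal L$ is invertible by a Neumann series. This holds on Lipschitz functions and on the completed space of measures of mass zero. We can therefore solve
$$\delta m\,(z-\mathcal L)=\kappa(\eta m^*)\mathcal L.$$
The solution satisfies $\nu\mathcal L=z\,\delta m$ and $\nu(z-\mathcal L)=\kappa z\,\eta m^*$.

The equation for $S$ is equivalent to $(z-\mathcal L)S=p$. So $S$ is Lipschitz, and
$$\nu p=\kappa z\int\eta S\,dm^*=\kappa x^*H(z)=H(z)/\ell.$$
Thus $1+\lambda z$ is an eigenvalue whenever $H(z)=\ell(1+\lambda z/\gamma)$. By Rouché's theorem, for small $\lambda$ this equation has a root near the isolated zero of $H-\ell$. That root gives $|1+\lambda z|>1$, and Lemma S2(a) applies. ∎

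*The construction.* Let the interaction be negative at $(q^*,\pi^*)$. Rescale $\alpha$ so that $\alpha(q^*,\pi^*)=1$. Write $a(q)=\alpha(q,\pi^*)$ and $\eta_0(q)=\partial_\pi\log\alpha(q,\pi^*)$. Then $\eta_0'(q^*)<0$.

The payoff is $q^*-L/b$ ("bad") with probability $\varepsilon$ and $q^*$ ("good") otherwise, and $I=[q^*-L/b,\,q^*]$. Here $L>0$ is small. Put $q_j=q^*-L\beta^j$. Fix $n\ge1$ and a threshold $\bar q\in(q_{n-1},q_n)$. Call an estimate *low* if $q\le\bar q$ and *high* otherwise.

Let $\chi$ be smooth and nondecreasing, zero on low estimates and positive on high ones. Give the uncertain alternative the attractiveness $u\alpha$, where $u=1+M\chi$.

We will take five successive limits of the pair $(H,H_0)$. Instability is unaffected by rescaling $z$ by a positive factor, or by applying the same increasing affine map to $H$ and $H_0$. By Hurwitz's theorem, if a locally uniform limit of pairs is unstable, so are all pairs sufficiently close to the limit. It therefore suffices to show that the last limit is unstable, and then to fix the parameters in reverse order. Each limit below is pointwise and locally bounded in $z$, hence locally uniform by Vitali's theorem.

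*Limit 1: $\Omega\to\infty$.* Replace $z$ by $z/\Omega$. Uniformly in $q$, we have $\Omega p\to ua$, $\eta\to\eta_0$, and $\omega\to ua/(ua+z)$. The limiting $H_0$ is the mean of $\eta_0$ under the probability measure proportional to $g/(ua)$.

*Limit 2: $M\to\infty$.* Now $\omega\to1$ on high estimates, while $\omega=a/(a+z)$ on low ones. For $z$ in a compact set, $|\omega|\le1$ everywhere and $|\omega|\le\vartheta<1$ on low estimates.

Every bad payoff produces a low estimate. So the $j$th term of $S$ has modulus at most $(1-\varepsilon(1-\vartheta))^j$, and
$$|\varepsilon S|\le1/(1-\vartheta). \tag{S7}$$
By dominated convergence, the limiting pair is
$$H=\int_{\rm low}\eta_0(1-\omega)(1+PS)\,dg,\qquad H_0=\frac{\int_{\rm low}\eta_0\,a^{-1}dg}{\int_{\rm low}a^{-1}dg},$$
where $S$ is formed with the limiting $\omega$.

*Limit 3: $\varepsilon\to0$.* Under $g$, the estimate is $q^*-L\sum_j\beta^jB_j$, with independent Bernoulli($\varepsilon$) variables $B_j$. For large fixed $N$, a low estimate requires $B_j=1$ for some $j<N$. Two such indices occur with probability $O(\varepsilon^2)$. A given single index $j$ occurs with probability $\varepsilon+O(\varepsilon^2)$ and puts the estimate within $L\beta^N/b$ of $q_j$. That estimate is low exactly when $j<n$. Since $N$ is arbitrarily large,
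$$\varepsilon^{-1}g|_{\rm low}\to\sum_{j<n}\delta_{q_j}\quad\text{weakly}. \tag{S8}$$

Put $\omega_j=\omega(q_j)$ and $W=\omega_0\cdots\omega_{n-1}$, so that $|W|<1$. Let $q^+$ denote the estimate that follows $q$ after a good payoff. By (S7),
$$\varepsilon(1+PS)(q)=\varepsilon S(q^+)+O(\varepsilon).$$
Iterating $S=\omega(1+PS)$ therefore gives, for $q$ in a fixed neighborhood of $q_j$ with $j\le n$,
$$\varepsilon S(q)=\omega_j\cdots\omega_{n-1}\,\varepsilon S(q')+O(|q-q_j|)+O(\varepsilon), \tag{S9}$$
where $q'$ is a high estimate. Empty products equal 1.

For high $q$, conditioning on the first bad payoff gives
$$\varepsilon S(q)=1+\sum_{i\ge0}\varepsilon(1-\varepsilon)^i\,\varepsilon S\big(q_0+\beta^{i+1}(q-q^*)\big).$$
Formula (S9) with $j=0$ applies to all but a bounded number of these terms. The excluded terms have total weight $O(\varepsilon)$, and $\sum_i\varepsilon\beta^i=O(\varepsilon)$. Thus the quantity $\Gamma=\sup_{\rm high}|\varepsilon S-(1-W)^{-1}|$ satisfies
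$$\Gamma\le|W|\,\Gamma+O(\varepsilon),$$
so $\Gamma\to0$. Combining this with (S7)–(S9), we obtain the limiting pair
$$H=\sum_{j<n}\eta_0(q_j)\,\frac{(1-\omega_j)\,\omega_{j+1}\cdots\omega_{n-1}}{1-W},\qquad H_0=\frac{\sum_{j<n}\eta_0(q_j)/a(q_j)}{\sum_{j<n}1/a(q_j)}.$$

*Limit 4: $L\to0$.* In both expressions the coefficients of the $\eta_0(q_j)$ sum to 1; in the first, the sum telescopes. Subtract $\eta_0(q^*)$ from both and divide by $L|\eta_0'(q^*)|$. Because $\eta_0'(q^*)<0$, the transformed value of $\eta_0(q_j)$ tends to $\beta^j$. Also $\omega_j\to1/(1+z)$. The limiting pair is
$$H=\frac{\sum_{j<n}\beta^j(1+z)^j}{\sum_{j<n}(1+z)^j},\qquad H_0=\frac1n\sum_{j<n}\beta^j.$$

*Limit 5: $n\to\infty$.* Replace $z$ by $z/n$ and multiply the pair by $bn$. The limit is
$$H(z)=\frac z{e^z-1},\qquad H_0=1.$$
Take $\ell=2$. We need a zero of $e^z-1-z/2$ in the right half-plane. This entire function has infinitely many zeros. Otherwise, Hadamard's factorization would express it as a polynomial times a single exponential, contradicting its growth along the two real half-axes. Zeros with $\operatorname{Re}z\le0$ lie in the disc $|1+z/2|\le1$, so there are only finitely many of them. Hence some zero has $\operatorname{Re}z>0$.

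The last pair is therefore unstable. Fixing $n$, $L$, $\varepsilon$, $M$, and $\Omega$ in that order gives a market whose pair is unstable, and Lemma S3 supplies the index. ∎

### S1.6. Proof of Theorem 1

If the interaction vanishes on the rectangle, then $\alpha(q,\pi)=u(q)w(\pi)$ with $u$ and $w$ nondecreasing. Theorem 2 shows that (i) implies (ii). A market that settles and has a unique equilibrium converges to it, so (ii) implies (iii).

Suppose (i) fails. If the interaction is positive at some point $(\mu,\pi)$, then for large $\Omega$ expression (6) is positive on an interval of popularities around that point. Theorem 3 then gives an oscillating market. If the interaction is negative at some point, Theorem 4 gives one. Both markets are built on $\alpha$, since the outside option is obtained from a riskless payoff, a constant index, and a constant factor $u_2$. Hence (iii) fails. ∎
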